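# Accurate Quantization of Measures via a Second Derivative Test

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability distribution on the unit cube can be approximated in Maximum Mean Discrepancy (MMD) by $n$ equally weighted points, with error $1/n$ up to powers of $\log n$. Xu, Korba and Slepčev proved this for two classes of kernels, using deep results on the star discrepancy. We give a short proof that uses no result of discrepancy theory. We put fractional weights on $n^2$ independent samples and minimize the squared error plus a logarithmic penalty. A second derivative test shows that the minimizer selects exactly $n$ samples. The only input about the kernel is an elementary bound on the smallest eigenvalue of its Gram matrices. The argument gives the rate $\sqrt{\log n}/n$ for every target in every dimension. Together with a direct computation on the interval, this yields their theorem at full strength. Their results for light-tailed targets and for the Kernel Stein Discrepancy (KSD) also follow, with smaller logarithmic exponents.

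## 1. Introduction

Many methods in statistics and machine learning replace a distribution $\pi$ by an empirical measure $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$ in order to compute integrals. When the integrands range over the unit ball of a reproducing kernel Hilbert space (RKHS), the worst error is the MMD. Independent samples give an MMD of order $n^{-1/2}$, and well-placed points can do much better.

Xu et al. (2022, Theorem 5.1) quantified this gain for kernels with bounded mixed derivatives or with a decaying Fourier transform. They showed that suitable points achieve $\mathcal O((\log n)^{d-1}/n)$ when $\pi$ is the Lebesgue measure on $[0,1]^d$, and $\mathcal O((\log n)^{(3d+1)/2}/n)$ when $\pi$ is any probability measure on that cube. Their proof bounds the MMD by the star discrepancy. The main difficulty, which is the existence of the points, is left to theorems on low-discrepancy sets.

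In this paper we obtain the points directly. The squared MMD is a quadratic function of the weights placed on a sample, and our proof rests on two observations about it.

1. If $m\ge2$ weights are free to move, there is a mass-preserving direction in which this function has curvature $\mathcal O(1/m)$.
2. There is a penalty of size $\mathcal O(\log n)$ whose concavity outweighs that curvature for every $m$.

Hence no weight is free to move at a minimizer of the penalized error. The argument has no iteration and no decomposition into scales.

Section 2 recalls the two discrepancies, and Section 3 compares our proof with earlier ones. Section 4 proves the rounding lemma. Section 5 contains the complete proof of the main theorem and states two extensions, which are proved in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of a Hilbert space. For $\alpha\subseteq\{1,\dots,d\}$, the operator $\partial^\alpha$ differentiates once in each variable indexed by $\alpha$. For $t\in\mathbb R^d$, the vector $t_\alpha$ is $t$ with its coordinates outside $\alpha$ set to zero. Inequalities between vectors are coordinatewise. Constants $c_d$ depend only on $d$ and may change from line to line.

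## 2. Background

Let $k$ be a continuous positive semi-definite kernel on $\mathbb R^d$, with RKHS $\mathcal H_k$ and feature map $\Phi(x)=k(x,\cdot)$. Thus $f(x)=\langle f,\Phi(x)\rangle$ for $f\in\mathcal H_k$, and the linear span $\mathcal H_0$ of the features is dense in $\mathcal H_k$. When $\Phi$ is integrable for $\pi$ and $\mu$, the MMD (Gretton et al., 2012) is

$$\mathrm{MMD}(\pi,\mu)=\sup_{\|f\|\le1}\Big|\int f\,d(\pi-\mu)\Big|=\Big\|\int\Phi\,d(\pi-\mu)\Big\|.$$

If $y_1,\dots,y_N$ are independent with law $\pi$, expanding the square gives

$$\mathbb E\,\Big\|\frac1N\sum_{i=1}^N\Phi(y_i)-\int\Phi\,d\pi\Big\|^2\le\frac{\kappa^2}{N},\qquad \kappa^2:=\int k(x,x)\,d\pi(x).\tag{1}$$

For $\pi\propto e^{-U}$ with score $s=-\nabla U$, the Stein kernel is

$$k_\pi(x,y)=s(x)\cdot s(y)\,k(x,y)+s(x)\cdot\nabla_yk(x,y)+s(y)\cdot\nabla_xk(x,y)+\nabla_x\cdot\nabla_yk(x,y),$$

and $\mathrm{KSD}^2(\mu|\pi)=\iint k_\pi\,d\mu\,d\mu$ (see Gorham & Mackey, 2017).

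## 3. Related Work

**Low-discrepancy sets.** The proof of Xu et al. (2022) combines the Koksma–Hlawka inequality for general measures (Aistleitner & Dick, 2015) with the point sets of Aistleitner & Dick (2014). These sets come from the vector balancing theorem of Banaszczyk (1998) and a transference argument. The Lebesgue case needs a separate construction, such as that of Halton (1960), and the Fourier assumption is handled by Sobolev trace inequalities.

Parts of this route have been sharpened or shortened. Aistleitner et al. (2018) lower the exponent for general measures to $d-\frac12$. Smirnov & Vershynin (2026) reach the exponent $\frac{3d}2+1$, for sets close to a random sample, by a short argument using partial colorings, repeated halving and dyadic boxes. The balancing step can now use the solution of the Komlós conjecture (Guo et al., 2026), which has an elementary proof (Karingula & Lovett, 2026). That substitution leaves the other stages in place, whereas our proof needs none of them.

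**Kernel thinning.** Selecting $n$ points among $n^2$ samples is the scheme of Dwivedi & Mackey (2024). They halve the sample repeatedly with a self-balancing random walk, and control the MMD through the uniform error for a square-root kernel. They already obtain the rate $\sqrt{\log n}/n$ when the target and the square-root kernel have bounded support. Carrell et al. (2025) analyze such algorithms through the eigenvalues of the Gram matrix. These works provide efficient algorithms, while we prove only existence.

**Rounding and concave penalties.** The closest result to Lemma 4.1 that we know is due to Larsen (2017). He bounds Euclidean discrepancy in terms of eigenvalues of submatrices, with the same loss $\sqrt{\log n}$. His proof runs through rounds of partial coloring, moving only the fractional coordinates as in Beck & Fiala (1981). Our hypothesis (2) is a zero-sum version of a bound on the spectral quantity studied by Nikolov & Talwar (2013), who also relate that quantity to sums of singular values.

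Enforcing integrality by a concave quadratic penalty goes back to Raghavachari (1969); see Lucidi & Rinaldi (2009) for other penalties. In discrepancy theory, Reis & Song (2026) prove a Spencer-type bound by a second derivative test at the minimizer of a potential. Our contribution is to take the logarithm of the total quadratic penalty, which makes the rounding argument a few lines long, and to verify its hypothesis directly for kernels.

## 4. Rounding with a Logarithmic Penalty

Let $A>0$. We say that vectors $v_1,\dots,v_N$ in a real Hilbert space have *cancellation constant* $A$ if, for every set $I$ of $m\ge2$ indices, there is $z\in\mathbb R^N$ supported on $I$ such that

$$\sum_iz_i=0,\qquad|z|=1,\qquad\Big\|\sum_iz_iv_i\Big\|^2\le\frac Am.\tag{2}$$

**Lemma 4.1.** *Let $n\ge2$ and $N=n^2$. If $v_1,\dots,v_N$ have cancellation constant $A$, then some set $S$ of exactly $n$ indices satisfies*

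$$\Big\|\frac1n\sum_{i\in S}v_i-\frac1N\sum_{i=1}^Nv_i\Big\|\le\frac{\sqrt{A\log n}}n.$$

*Proof.* On the compact set $W=\{w\in[0,1]^N:\sum_iw_i=n\}$, let $w$ minimize

$$F(w)=\Big\|\sum_i\Big(w_i-\frac1n\Big)v_i\Big\|^2+A\log P(w),\qquad P(w)=1+\sum_iw_i(1-w_i).$$

At the point $(\frac1n,\dots,\frac1n)\in W$, the first term vanishes and $P=n$. Hence $F(w)\le A\log n$.

Suppose that $I=\{i:0<w_i<1\}$ is nonempty, and let $m$ be its size. Since $\sum_iw_i$ is an integer, $m\ge2$, and so $P(w)\le1+m/4<m$. Take $z$ as in (2). Then $w+tz\in W$ for small $t$ of either sign. The function $p(t)=P(w+tz)$ has $p''=-2$, so $(\log p)''=p''/p-(p'/p)^2\le-2/p$. Therefore

$$\frac{d^2}{dt^2}F(w+tz)\Big|_{t=0}\le\frac{2A}m-\frac{2A}{P(w)}<0,$$

which contradicts minimality.

Thus $w$ is the indicator of a set $S$ of size $n$, and $P(w)=1$. Dividing $F(w)\le A\log n$ by $n^2$ gives the claim. □

The logarithm adjusts the concavity of the penalty to the number of fractional weights. With the plain penalty $\lambda\sum_iw_i(1-w_i)$, the case $m=2$ would call for $\lambda$ of order $A$, and the same argument would give only the Monte Carlo rate.

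## 5. MMD and KSD Quantization

We work under either of the two assumptions of Xu et al. (2022). In both, $B>0$ is a constant.

**Assumption 1.** For every $\alpha\subseteq\{1,\dots,d\}$, the derivative $\partial_x^\alpha k(x,y)$ exists and is continuous. For all $x$, the function $\partial^\alpha_xk(x,\cdot)$ belongs to $\mathcal H_k$ and has norm at most $B$.

**Assumption 2.** We have $k(x,y)=\eta(x-y)$, where $\eta\in C(\mathbb R^d)\cap L^1(\mathbb R^d)$ and $|\hat\eta(\xi)|\le B(1+|\xi|^2)^{-d}$ for all $\xi$.

Assumption 1 involves exactly the derivatives used in their proof, so no variable is differentiated twice. By linearity and the reproducing property, it gives

$$\partial^\alpha f(x)=\langle f,\partial_x^\alpha k(x,\cdot)\rangle\qquad\text{for }f\in\mathcal H_0.\tag{3}$$

Under Assumption 2, $\hat\eta$ is integrable. We normalize it so that Fourier inversion reads $\eta(x)=\int e^{\mathrm i\xi\cdot x}\hat\eta(\xi)\,d\xi$. Then $\eta(0)\le c_dB$, and every finite signed measure $\nu$ satisfies

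$$\Big\|\int\Phi\,d\nu\Big\|^2=\iint\eta(x-y)\,d\nu(x)\,d\nu(y)\le B\int\Big|\int e^{\mathrm i\xi\cdot x}d\nu(x)\Big|^2\frac{d\xi}{|\xi|^{2d}}.\tag{4}$$

**Theorem 5.1.** *Let $k$ satisfy Assumption 1 or Assumption 2. There is a constant $C$, depending only on $d$ and $B$, such that for every probability measure $\pi$ on $[0,1]^d$ and every $n\ge2$, some points $x_1,\dots,x_n\in[0,1]^d$ satisfy*

$$\mathrm{MMD}(\pi,\mu_n)\le C\,\frac{\sqrt{\log n}}n.\tag{5}$$

*Moreover, for every $d\ge1$, the points can be chosen so that*

- *(i) if $\pi$ is the Lebesgue measure, $\mathrm{MMD}(\pi,\mu_n)\le C(\log n)^{d-1}/n$;*
- *(ii) if $\pi$ is arbitrary, $\mathrm{MMD}(\pi,\mu_n)\le C(\log n)^{(3d+1)/2}/n$.*

*Proof.* We first show that the features of any points of the cube have a cancellation constant depending only on $d$ and $B$. Fix $m\ge2$ points $y_1,\dots,y_m\in[0,1]^d$, with repetitions allowed, and set

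$$Z=\Big\{z\in\mathbb R^m:\sum_iz_i=0\Big\},\qquad Tz=\sum_iz_i\Phi(y_i).$$

We need a unit vector $z\in Z$ with $\|Tz\|^2\le A/m$.

**Cancellation under Assumption 1.** We may assume that $T$ is injective on $Z$, since otherwise a null vector will do. The singular value decomposition gives orthonormal families $z^1,\dots,z^{m-1}\in Z$ and $u_1,\dots,u_{m-1}\in\mathcal H_0$ with $Tz^j=\sigma_ju_j$ and $\sigma_j>0$.

Applying the fundamental theorem of calculus in each variable gives the classical expansion

$$f(y)=\sum_{\alpha\subseteq\{1,\dots,d\}}\int_{[0,1]^d}\mathbf 1\{t_\alpha\le y\}\,\partial^\alpha f(t_\alpha)\,dt,\qquad f\in\mathcal H_0,\ y\in[0,1]^d.$$

Let $b_\alpha(t)=(\mathbf 1\{t_\alpha\le y_i\})_{i=1}^m$ and $g_\alpha(t)=\partial_x^\alpha k(t_\alpha,\cdot)$. The expansion and (3) yield

$$\sigma_j=\langle u_j,Tz^j\rangle=\sum_iz^j_i\,u_j(y_i)=\sum_\alpha\int_{[0,1]^d}\big(z^j\cdot b_\alpha(t)\big)\,\langle u_j,g_\alpha(t)\rangle\,dt.$$

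Summing over $j$ and using the Cauchy–Schwarz and Bessel inequalities, we get

$$\sum_{j=1}^{m-1}\sigma_j\le\sum_\alpha\int_{[0,1]^d}|b_\alpha(t)|\,\|g_\alpha(t)\|\,dt\le2^dB\sqrt m.$$

Since $m-1\ge m/2$, some $z^j$ satisfies $\|Tz^j\|^2\le A/m$ with $A=4^{d+1}B^2$.

**Cancellation under Assumption 2.** We use the standard device of vanishing moments on a cluster of nearby points. Let $K=d^d+1$, which exceeds the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $d$. If $m<K$, every unit vector $z\in Z$ satisfies $\|Tz\|^2\le m\,\eta(0)\le K^2\eta(0)/m$.

If $m\ge K$, cut the cube into $q^d$ equal subcubes, where $q=\lfloor(m/K)^{1/d}\rfloor$. Their diameter $h=\sqrt d/q$ satisfies $h^d\le c_d/m$. One of them contains at least $K$ of the points, say $y_1,\dots,y_K$. By the choice of $K$, there is a unit vector $z$ supported on these indices with $\sum_jz_jp(y_j)=0$ for all polynomials $p$ of degree less than $d$. Taking $p=1$ shows that $z\in Z$.

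The Taylor polynomial of $e^{\mathrm i\theta}$ of degree $d-1$ has error at most $|\theta|^d$. Using this at $\theta=\xi\cdot(y_j-y_1)$, together with $\sum_j|z_j|\le\sqrt K$, gives

$$\Big|\sum_jz_je^{\mathrm i\xi\cdot y_j}\Big|\le\sqrt K\,\min\{1,(h|\xi|)^d\}.$$

By (4) and the substitution $\xi\mapsto\xi/h$,

$$\|Tz\|^2\le BK\int_{\mathbb R^d}\min\{|\xi|^{-2d},h^{2d}\}\,d\xi=c_dB\,h^d.$$

So we can take $A=c_dB$.

**Choice of the points.** Let $N=n^2$. By (1), there are $y_1,\dots,y_N\in[0,1]^d$ whose empirical measure is within $\kappa/n$ of $\pi$ in MMD. Here $\kappa\le B$ under Assumption 1, and $\kappa^2=\eta(0)$ under Assumption 2. Apply Lemma 4.1 to $v_i=\Phi(y_i)$, and let $x_1,\dots,x_n$ be the selected points. Then

$$\mathrm{MMD}(\pi,\mu_n)\le\frac{\kappa+\sqrt{A\log n}}n.$$

As $\log n\ge\log2$, this proves (5), hence (ii) for all $d$ and (i) for $d\ge2$.

**Case (i) for $d=1$.** Take $x_j=j/n$ and $\nu=\pi-\mu_n$. The function $D(t)=\nu([0,t])$ satisfies $|D|\le1/n$, and $\int f\,d\nu=-\int_0^1f'D\,dt$ for every $C^1$ function $f$.

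Under Assumption 1, (3) gives $|\int f\,d\nu|\le B\|f\|/n$ on the dense subspace $\mathcal H_0$, so the MMD is at most $B/n$. Under Assumption 2, take $f(x)=e^{\mathrm i\xi x}$. Then (4) and Plancherel's identity give

$$\mathrm{MMD}^2(\pi,\mu_n)\le B\int_{\mathbb R}\Big|\int_0^1e^{\mathrm i\xi t}D(t)\,dt\Big|^2d\xi\le\frac{C}{n^2}.\qquad\square$$

**Remark 5.2.** Statements (i) and (ii) are Theorem 5.1 of Xu et al. (2022), whose constant also depends on the kernel bound. Estimate (5) improves (ii) in every dimension and (i) for $d\ge2$. The proof uses the bound in Assumption 1 only for $x\in[0,1]^d$.

Lemma 4.1 involves only the sampled points, so unbounded targets need no truncation. The following result corresponds to Proposition 5.3 of Xu et al. (2022), where the exponent is $(5d+1)/2$.

**Proposition 5.3.** *Let $k$ satisfy Assumption 1 or Assumption 2. Let $\pi$ be a probability measure on $\mathbb R^d$ with $\pi(|x|\ge t)\le ce^{-\lambda t}$ for some $c,\lambda>0$ and all $t\ge0$. For every $n\ge2$, there are points such that*

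$$\mathrm{MMD}(\pi,\mu_n)\le C\,\frac{(\log n)^{d+\frac12}}n,$$

*with $C$ independent of $n$. Under Assumption 2, the exponent can be lowered to $(d+1)/2$.*

*Sketch of proof.* With probability at least $1/2$, all $n^2$ samples lie in a cube of side $\mathcal O(\log n)$, which we rescale to $[0,1]^d$. The full proof is in Appendix A. □

The same reasoning applies to the Stein kernel. Under the hypotheses below, Theorem 5.4 of Xu et al. (2022) has the exponent $3d+r+\frac12$.

**Theorem 5.4.** *Let $k$ be a Gaussian kernel and $\pi\propto e^{-U}$, where $U\in C^\infty(\mathbb R^d)$ and $U(x)>\gamma|x|$ for some $\gamma>0$ and all large $|x|$. Suppose that all partial derivatives of $U$ of orders $1$ to $d+1$ are bounded in absolute value by a polynomial of degree $r$. For every $n\ge2$, there are points such that*

$$\mathrm{KSD}(\mu_n|\pi)\le C\,\frac{(\log n)^{d+r+\frac12}}n,$$

*with $C$ independent of $n$.*

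*Sketch of proof.* The KSD is the MMD for $k_\pi$, and $k_\pi$ satisfies Assumption 1 on $[-R,R]^d$ with $B=\mathcal O(R^r)$. The full proof is in Appendix B. □

## 6. Conclusion

We derived the quantization bounds of Xu et al. (2022) from an eigenvalue estimate and one penalized minimization. On the cube, the resulting power of $\log n$ does not depend on the dimension. The objective is nonconvex, and we have not studied the cost of minimizing it. The argument also does not decide whether the factor $\sqrt{\log n}$ in (5) can be removed for all targets.

## References

Aistleitner, C. and Dick, J. Low-discrepancy point sets for non-uniform measures. *Acta Arithmetica*, 163(4):345–369, 2014.

Aistleitner, C. and Dick, J. Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arithmetica*, 167(2):143–171, 2015.

Aistleitner, C., Bilyk, D., and Nikolov, A. Tusnády's problem, the transference principle, and non-uniform QMC sampling. In *Monte Carlo and Quasi-Monte Carlo Methods 2016*, pp. 169–180, 2018.

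Banaszczyk, W. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12(4):351–360, 1998.

Beck, J. and Fiala, T. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R., and Mackey, L. Low-rank thinning. In *International Conference on Machine Learning*, 2025.

Dwivedi, R. and Mackey, L. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

Gorham, J. and Mackey, L. Measuring sample quality with kernels. In *International Conference on Machine Learning*, 2017.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

Guo, S., Fang, E. X., and Lu, J. Vector balancing via directional total variation. *arXiv:2609.11189*, 2026.

Halton, J. H. On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals. *Numerische Mathematik*, 2:84–90, 1960.

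Karingula, S. R. and Lovett, S. An elementary proof of the Komlós conjecture. *arXiv:2609.20979*, 2026.

Larsen, K. G. Constructive discrepancy minimization with hereditary L2 guarantees. *arXiv:1711.02860*, 2017.

Lucidi, S. and Rinaldi, F. Exact penalty functions for nonlinear integer programming problems. Technical Report 10, Sapienza Università di Roma, 2009.

Nikolov, A. and Talwar, K. Approximating hereditary discrepancy via small width ellipsoids. *arXiv:1311.6204*, 2013.

Raghavachari, M. On connections between zero-one integer programming and concave programming under linear constraints. *Operations Research*, 17(4):680–684, 1969.

Reis, V. and Song, Z. Three standard deviations suffice while one does not. *arXiv:2609.34471*, 2026.

Smirnov, G. and Vershynin, R. Random sets are close to low-discrepancy sets. *arXiv:2607.12263*, 2026.

Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

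Xu, L., Korba, A., and Slepčev, D. Accurate quantization of measures via interacting particle-based optimization. In *International Conference on Machine Learning*, PMLR 162, 2022.

## A. Proof of Proposition 5.3

*Proof.* Let $R=\max\{1,\lambda^{-1}\log(2cn^2)\}$, and draw $n^2$ independent samples from $\pi$. The probability that some sample lies outside $[-R,R]^d$ is at most $1/2$. By (1) and Markov's inequality, the probability that their empirical measure is farther than $2\kappa/n$ from $\pi$ in MMD is at most $1/4$. Fix a sample for which neither event occurs.

Let $L=2R$, $a=(-R,\dots,-R)$ and $\tilde k(x,y)=k(a+Lx,a+Ly)$. The map $f\mapsto f(a+L\,\cdot)$ is an isometry from $\mathcal H_k$ onto $\mathcal H_{\tilde k}$. It sends the features of the sample to features of points in $[0,1]^d$. The proof of Theorem 5.1, applied to $\tilde k$, therefore gives a cancellation constant $A$ for the sample.

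- If the bound of Assumption 1 holds for $k$ on $[-R,R]^d$, it holds for $\tilde k$ on $[0,1]^d$ with constant $L^dB$. Thus $A=4^{d+1}L^{2d}B^2$.
- Under Assumption 2, the Fourier transform of $\eta(L\,\cdot)$ is $L^{-d}\hat\eta(\xi/L)$. Since $L\ge1$, its modulus is at most $L^dB(1+|\xi|^2)^{-d}$. Thus $A=c_dL^dB$.

Lemma 4.1 gives points with

$$\mathrm{MMD}(\pi,\mu_n)\le\frac{2\kappa+\sqrt{A\log n}}n.\tag{6}$$

Both claims follow from $L=\mathcal O(\log n)$. □

## B. Proof of Theorem 5.4

*Proof.* Write $k(x,y)=\int\cos(\xi\cdot(x-y))\,d\rho(\xi)$, where $\rho$ is a Gaussian measure. Let $E=L^2(\rho;\mathbb R^2)$, and let $\varphi(x)\in E$ be the function $\xi\mapsto(\cos(\xi\cdot x),\sin(\xi\cdot x))$. Then $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$. Since $\rho$ has moments of all orders, $\varphi$ is smooth and each of its derivatives is bounded. Define

$$\Psi(x)=s(x)\varphi(x)+\nabla\varphi(x)\in E^d,\qquad\text{so that}\qquad k_\pi(x,y)=\langle\Psi(x),\Psi(y)\rangle.$$

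The Leibniz rule and the hypothesis on the derivatives of $U$ give

$$\|\partial^\alpha\Psi(x)\|\le C(1+|x|)^r\qquad\text{for all }\alpha\subseteq\{1,\dots,d\}.\tag{7}$$

The growth of $U$ implies the tail bound of Proposition 5.3. With (7), it also shows that $\kappa^2=\int k_\pi(x,x)\,d\pi(x)$ is finite.

The function $e^{-U}\varphi$ and its gradient $e^{-U}\Psi$ are both integrable, so that gradient has integral zero. Hence $\int\Psi\,d\pi=0$, and $\mathrm{KSD}(\mu_n|\pi)$ equals $\mathrm{MMD}(\pi,\mu_n)$ for the kernel $k_\pi$.

For any $v\in E^d$, the function $\langle v,\Psi(\cdot)\rangle$ belongs to $\mathcal H_{k_\pi}$ and has norm at most $\|v\|$ (Steinwart & Christmann, 2008, Theorem 4.21). Taking $v=\partial^\alpha\Psi(x)$ and using (7), we see that $k_\pi$ satisfies the bound of Assumption 1 on $[-R,R]^d$ with $B=CR^r$, for every $R\ge1$.

The argument of Appendix A uses only this local bound, the tail bound and the finiteness of $\kappa$. So (6) holds for $k_\pi$ with $A=\mathcal O((\log n)^{2d+2r})$, which proves the theorem. □
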